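# Explicit Nash Embeddings with Optimal Curvature and Reach for Geodesically Complete Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a Riemannian manifold must bend when it is placed isometrically in Euclidean space. The question arises when an incomplete metric is replaced by a complete one, as in the zeroth-order framework of Ma and Huang, because the new metric comes without an embedding. Suppose that a complete $d$-dimensional manifold has bounded geometry at scale $r$. We prove that it has a smooth isometric immersion into $\mathbb R^N$, with $N\le d^{O(1)}$, whose normal curvature is $O(\sqrt d/r)$. If the manifold is closed, it has an isometric embedding of reach $\Omega(r/\sqrt d)$. The implied constants are absolute. The factor $\sqrt d$ is optimal in every codimension and for every underlying topology. The proof rests on an explicit formula for an exactly isometric embedding into Hilbert space, which requires no nonlinear iteration.

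## 1 Introduction

Consider minimizing $f(p)=\mathbb E_\xi f(p;\xi)$ over a $d$-dimensional Riemannian manifold $(\mathcal M,g)$ using only function values. A zeroth-order method draws a tangent direction $v$, evaluates the loss at $\mathrm{Ret}_p(\pm\mu v)$ for a retraction $\mathrm{Ret}$, and follows the resulting gradient estimate. Much of the theory assumes that an isometric embedding $U:\mathcal M\to\mathbb R^N$ is given (Li et al., 2023). Directions are then projections of ambient Gaussian vectors, and nearest-point projection provides a retraction.

The embedding enters the analysis through two numbers. The first is the constant $B$ in

$$\|U(\mathrm{Ret}_p(v))-U(p)-dU_p(v)\|\le B\|v\|_p^2, \tag{1}$$

whose existence is usually deduced from compactness (Boumal et al., 2019). The second is the *reach*, the distance up to which nearest-point projection is well defined.

### 1.1 Challenges in Embedding a Complete Metric

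Ma and Huang (2026) treat an incomplete metric $g$ by passing to a *structure-preserving* metric $g'=hg$, which is complete and has $h\ge1$. They observe that the theorem of Nash (1956) would, in principle, bring $g'$ back into the embedded theory. They set this route aside because Nash's construction is impractical.

There is also a quantitative obstacle. The known embedding theorems do not show how $B$ or the reach depends on $d$, and dependence on $d$ is a central concern in zeroth-order optimization. The usual constructions sum over coordinate directions, glue exponentially many overlapping charts, and finish with a perturbation argument whose constants are not tracked. This leads to the following question.

> ***Q:*** *Given only the intrinsic geometry of a complete metric, how small can the curvature of an isometric embedding be, and how can such an embedding be constructed?*

### 1.2 Contributions

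**Contribution 1 (Explicit Isometric Embedding):** Theorem 2.3 gives a formula for a smooth, exactly isometric embedding into Hilbert space. For geometry bounded at scale $r$, its normal curvature is $O(\sqrt d/r)$ and its reach is $\Omega(r/\sqrt d)$. The main step is to make the isometry equation linear.

**Contribution 2 (Polynomial Ambient Dimension):** Theorem 2.4 attains the same curvature, still with exact isometry, in $\mathbb R^N$ with $N\le d^{O(1)}$. The manifold need not be compact. For closed manifolds, the reach bound is retained at the cost of a factor in $N$ that is logarithmic in the volume.

**Contribution 3 (Matching Lower Bound):** Theorem 2.5 shows that $\sqrt d$ cannot be improved. Thus, for every connected smooth $d$-manifold $\mathcal M$,

$$\sup_{g}\ \inf_{U}\ \bigl(\text{normal curvature of }U\bigr)\ \asymp\ \sqrt d .$$

Here $g$ ranges over complete metrics with geometry bounded at scale $1$, and $U$ ranges over isometric immersions of $(\mathcal M,g)$ of any codimension.

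### 1.3 Applications

**Mesh Optimization.** Barycentric coordinates of a mesh node range over an open simplex. The conformal factor $h(p)=\sum_i p_i^{-2}$ defines a structure-preserving metric on it. This metric satisfies our assumption with $r$ independent of the dimension (Appendix C.1).

**Covariance Matrix Estimation.** The same holds on the cone of positive definite matrices, with $h(X)=1+\operatorname{tr}X^{-2}$ multiplying the Frobenius metric.

**Statistics on Manifolds.** Guarantees for manifold estimation are often stated in terms of reach (Genovese et al., 2012). Our results identify the largest reach that intrinsic bounds can guarantee.

## 2 Main Results

We present *(i)* the explicit embedding, *(ii)* its reduction to polynomial dimension, *(iii)* the lower bound, and *(iv)* the consequences for structure-preserving metrics.

Manifolds are smooth, connected and without boundary, and $d\ge2$. The letters $C,c$ denote positive absolute constants that may change between occurrences. For a multilinear map $A$, we write $|A|$ for the supremum of $\|A(v_1,\dots,v_k)\|$ over unit vectors. The curvature tensor is $R$.

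**Assumption 2.1 (Bounded geometry at scale $r$).** The manifold $(\mathcal M,g)$ is complete, its injectivity radius is at least $r$, and $|\nabla^kR|\le r^{-k-2}$ for $0\le k\le16$.

Every closed manifold satisfies this for some $r>0$. Some control beyond $k=0$ is necessary; see Appendix C.1.

**Definition 2.2.** Let $u$ be a $C^2$ map from $\mathcal M$ to a Euclidean or Hilbert space. It is *isometric* if $du\cdot du=g$. We set

$$\Lambda(u)=\sup_{x,\ \|v\|_x=1}\|\nabla^2u(x)(v,v)\|,\qquad \operatorname{reach}(u)=\inf_{x\ne y}\frac{\|u(y)-u(x)\|^2}{2\operatorname{dist}\bigl(u(y)-u(x),\,du(T_x\mathcal M)\bigr)} .$$

For isometric $u$, the number $\Lambda(u)$ is the *normal curvature*, the largest curvature of the image of a geodesic. We use the second formula for embeddings. For closed submanifolds of $\mathbb R^N$ it agrees with the definition by nearest-point projection (Federer, 1959, Theorem 4.18). Letting $y\to x$ shows that $\operatorname{reach}(u)\le1/\Lambda(u)$ for isometric embeddings.

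### 2.1 Explicit Isometric Embedding

Let $p_t$ be the density of $\mathcal N(0,tI)$ on $\mathbb R^d$, and let $P_t$ be convolution with $p_t$. Given $a>0$ and a field $A$ of positive semidefinite matrices, define

$$W_{t,a,A}(x)(y,z)=a\sqrt{p_t(x-y)}\,\exp\!\Bigl(\frac{\mathrm i}{a}\langle A(y)^{1/2}z,x\rangle\Bigr). \tag{2}$$

We regard $W_{t,a,A}(x)$ as a vector in the real Hilbert space $L^2(dy\otimes\mathcal N(0,I);\mathbb C)$. Because $A$ is evaluated at $y$, differentiation in $x$ never acts on it. The induced metric is exactly

$$dW\cdot dW=P_tA+\frac{a^2}{4t}I, \tag{3}$$

which is affine in $A$. A prescribed metric can therefore be obtained from a linear expansion over heat scales.

**Theorem 2.3.** *Under Assumption 2.1, there is a smooth isometric embedding $u$ of $\mathcal M$ into a sphere of radius at most $r/\sqrt d$ in a separable Hilbert space such that*

$$\Lambda(u)\le C\sqrt d/r,\qquad \operatorname{reach}(u)\ge c\,r/\sqrt d,$$

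*and*

$$\|u(x)-u(y)\|\ge c\min\{\operatorname{dist}(x,y),\,r/\sqrt d\}\quad\text{for all }x,y. \tag{4}$$

*Proof.* We take a direct sum of maps (2) in each chart. We glue these maps with a partition of unity whose contribution to the metric is subtracted in advance. The resulting formula is (11), and the full proof is in Appendix C.3. ∎

The exponent has a simple origin. The heat kernel at time $T$ spreads over a distance $\sqrt{dT}$, which must be smaller than $r$. The corresponding map bends at rate $T^{-1/2}$.

### 2.2 Immersion in Polynomial Dimension

**Theorem 2.4.** *Suppose that Assumption 2.1 holds.*

*(a) For some $N\le d^C$, there is a smooth isometric immersion $U:\mathcal M\to\mathbb R^N$ with $\Lambda(U)\le C\sqrt d/r$ and $\|U\|\le Cr/\sqrt d$.*

*(b) If $\mathcal M$ is closed, then for some $N\le d^C\log(2+\operatorname{vol}(\mathcal M)/r^d)$ there is a smooth isometric embedding $U:\mathcal M\to\mathbb R^N$ with the same two bounds. It also satisfies (4) and $\operatorname{reach}(U)\ge cr/\sqrt d$.*

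*Proof.* We project the embedding of Theorem 2.3 at random. The coordinates of the projection have finite range of dependence, so the Lovász local lemma removes all dependence on the volume in (a). A quantitative form of Günther's perturbation argument then restores exact isometry. See Appendix C.4. ∎

### 2.3 Optimality of the Dimension Dependence

**Theorem 2.5.** *Every $d$-dimensional manifold carries a metric $g$ satisfying Assumption 2.1 with $r=1$ for which the following holds. Every $C^2$ map $u$ into a Euclidean or Hilbert space with $du\cdot du\succeq g/2$ has $\Lambda(u)\ge c\sqrt d$. In particular, every $C^2$ isometric embedding has reach at most $C/\sqrt d$.*

*Proof.* We insert a totally geodesic flat torus whose first Laplace eigenvalue has order $d^2$. See Appendix C.5. ∎

### 2.4 Consequences for Structure-Preserving Metrics

Every Riemannian metric, complete or not, has a structure-preserving metric satisfying Assumption 2.1 (Müller and Nardmann, 2015). We can now quantify the embedded route considered by Ma and Huang.

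**Corollary 2.6.** *Let $g'$ satisfy Assumption 2.1, and measure lengths in $g'$.*

*(a) The immersion of Theorem 2.4(a) satisfies (1) with $\mathrm{Ret}=\exp$ and $B\le C\sqrt d/r$.*

*(b) If $\mathcal M$ is closed, the nearest-point retraction of the embedding in Theorem 2.4(b) is defined for $\|v\|_p\le cr/\sqrt d$. On this range,*

$$\operatorname{dist}(\mathrm{Ret}_p(v),\exp_p(v))\le (C\sqrt d/r)\,\|v\|_p^2 .$$

*(c) For the metrics of Theorem 2.5, every $C^2$ isometric immersion and every retraction have $B\ge c\sqrt d$.*

The proof is in Appendix C.6.

## 3 Conclusion

A complete metric with geometry bounded at scale $r$ can be realized in Euclidean space of polynomial dimension with normal curvature $O(\sqrt d/r)$. In general no realization does better. An embedding can therefore be assumed at polynomial cost. The lower bound also supports intrinsic analyses such as that of Ma and Huang: a bound expressed through $B$ or the reach can carry a factor $\sqrt d$ that no choice of embedding removes.

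# Appendix

## A Related Literature

### A.1 Isometric Embeddings with Controlled Curvature

**Petrunin (2024).** This is the closest earlier work. It shows that manifolds of bounded geometry have isometric immersions of bounded normal curvature, and it characterizes those with embeddings of positive reach. It needs fewer curvature derivatives than we do. Its curvature bound is not quantified, and its ambient dimension contains a covering multiplicity that is exponential in $d$. We know of no earlier general curvature bound that is polynomial in $d$.

**Gromov (2022).** This work immerses a fixed compact manifold isometrically in a ball of radius $\delta$ with curvature at most $(\sqrt3+o(1))/\delta$ as $\delta\to0$. The leading constant is independent of $d$, but the remainder depends on the manifold. Our theorems show that curvature $O(1/\delta)$ is attainable at $\delta\asymp r/\sqrt d$, and in general at no larger order of $\delta$.

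**Heat kernel and algorithmic embeddings.** Bérard et al. (1994) construct asymptotically isometric embeddings from the heat kernel. Wang and Zhu (2015) correct them by Günther's method. Verma (2013) gives an algorithm for approximate isometry, starting from a given embedding.

### A.2 Sources of the Techniques

Formula (2) combines Nash's twisting maps, random Fourier features (Rahimi and Recht, 2007) and process convolutions (Higdon, 2002). Our partition of unity is the square-root map of a statistical family, so its induced metric is a multiple of the Fisher information. Gaussian projections of manifolds and their reach were studied by Baraniuk and Wakin (2009) and Adler et al. (2018).

Lemma C.6 is Günther's (1989) argument with the dependence on $d$ tracked. The lower bound combines the eigenvalue argument of Reilly (1977) with lattices of the kind used by Khot and Naor (2006) to bound the distortion of flat tori.

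## B Preliminaries

By rescaling, we take $r=1$ in the proofs. We write $D$ for coordinate derivatives, $\nabla$ for covariant derivatives, and $B_a$ for the Euclidean ball of radius $a$.

**Dimension-Free Calculus.** The norm $|\cdot|$ is submultiplicative under composition of multilinear maps. Hence the product and chain rules, Grönwall's inequality and the inverse function theorem give estimates independent of $d$. The same holds for inverses and square roots of uniformly positive matrices. A trace costs at most a factor $d$. The coordinate formulas for the Christoffel map, for $R$ and for covariant derivatives use compositions and no traces.

**Cited Results.** We use the following facts.

- **(F1)** There is a continuous $\psi:[0,\infty)\to\mathbb R$, decaying faster than every power, such that $\int_0^\infty\psi(s)Q(s)\,ds=Q(-1)$ for every polynomial $Q$ (Stein, 1970, Chapter VI, §3.2, after a translation).
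- **(F2)** If a probability density $e^{-\Psi}$ on an open convex set has $D^2\Psi\succeq aI$ with $a>0$, then every $L$-Lipschitz function has variance at most $L^2/a$ (Brascamp and Lieb, 1976).
- **(F3)** Let $\Pi=N^{-1/2}(\xi_1,\dots,\xi_N)$, where the $\xi_l$ are independent standard Gaussian linear functionals on a Hilbert space. Let $\mathcal S\ni0$ be a countable set of vectors of norm at most $b$, with covering numbers $n(\mathcal S,\eta)$. With probability at least $1-2e^{-\lambda^2}$,
$$\sup_{a\in\mathcal S}\bigl|\|\Pi a\|-\|a\|\bigr|\le\frac C{\sqrt N}\Bigl(\int_0^b\sqrt{\log n(\mathcal S,\eta)}\,d\eta+\lambda b\Bigr).$$
This is the matrix deviation inequality combined with Dudley's bound (Vershynin, 2018, §§8.1, 9.1), applied to increasing finite subsets.
- **(F4)** Consider finitely many events, each of probability at most $p$ and each mutually independent of all but $m$ others. If $ep(m+1)\le1$, then with positive probability none occurs (Alon and Spencer, 2016, Chapter 5).
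- **(F5)** On a complete manifold with sectional curvature bounded below, every $C^2$ function $f$ that is bounded above has a maximizing sequence along which $\limsup\Delta f\le0$ (Omori, 1967).
- **(F6)** A $C^{2,1/2}$ solution of a smooth, determined, nonlinear second-order system is smooth if the linearization at that solution is elliptic (Douglis and Nirenberg, 1955).
- **(F7)** Every $\mathbb R^n$ contains a self-dual lattice whose nonzero vectors have length at least $c\sqrt n$. This is the Conway–Thompson theorem (Milnor and Husemoller, 1973, Theorem II.9.5).
- **(F8)** For every Riemannian metric $g$ there is a smooth $h\ge1$ such that $hg$ is complete, has positive injectivity radius, and has each $\nabla^kR$ bounded (Müller and Nardmann, 2015).

## C Main Results

### C.1 Assumptions

*Remark.* Cheng (2026) constructs complete metrics of bounded curvature and positive injectivity radius that have no Euclidean isometric immersion of bounded mean curvature. Thus Theorem 2.4 fails if Assumption 2.1 is imposed only for $k=0$. We have not optimized the number $16$.

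*Remark.* For both factors $h$ in Section 1.3, termwise differentiation gives $|D^jh|\le(j+1)!\,h^{1+j/2}$. This uses $p_i^{-1}\le h^{1/2}$ and $\|X^{-1}\|_{\mathrm{op}}\le h^{1/2}$, respectively. The chart $z\mapsto x_0+h(x_0)^{-1/2}z$ maps $B_{1/2}$ into the domain, and there $4/9\le h/h(x_0)\le4$. Lemma C.1(b) then gives Assumption 2.1 with an absolute $r$.

### C.2 Supporting Lemmas

**Lemma C.1 (Charts).** *(a) Under Assumption 2.1 with $r=1$, every normal chart satisfies $|g(x)-I|\le C\|x\|^2$ and $|D^jg|\le C$ on $B_{1/2}$, for $j\le16$.*

*(b) Suppose that $p$ is the center of a chart defined on $B_{1/2}$ in which $K^{-1}I\preceq g\preceq KI$ and $|D^jg|\le K$ for $j\le18$. Then the curvature and injectivity bounds of Assumption 2.1 hold at $p$, with $r$ depending only on $K$.*

*Proof.* (a) Use the orthonormal frame that is parallel along rays from the origin. Let $\theta$ be its coframe and $\omega$ its connection form. Let $R_k$ be the components of $\nabla^kR$ in this frame. Then $g=\theta^\top\theta$, $\theta_x(x)=x$ and $\omega_x(x)=0$. Contracting Cartan's structure equations with the radial field and integrating gives

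$$\omega_x(v)=\int_0^1t\,R_0(tx)\bigl(x,\theta_{tx}(v)\bigr)\,dt,\qquad \theta_x(v)=v+\int_0^1t\,\omega_{tx}(v)x\,dt. \tag{5}$$

Also $D_vR_k=R_{k+1}(\theta(v),\cdot)-\omega(v)\cdot R_k$, where $\omega(v)$ acts on each of the $k+4$ slots.

Let $a_j$ and $b_j$ be the suprema of $|D^j\theta|$ and $|D^j\omega|$ on $B_{1/2}$. They are finite by smoothness. From (5), $b_0\le a_0/4$ and $a_0\le1+b_0/4$. Hence $a_0,b_0\le C$, and (5) then gives $|\theta_x-I|\le C\|x\|^2$.

Suppose that $j\le16$ and $a_i,b_i\le C$ for $i<j$. The formula for $D_vR_k$ gives $|D^iR_k|\le C$ whenever $i\le j$ and $i+k\le16$. Differentiating (5) $j$ times yields $b_j\le a_j/4+C$ and $a_j\le b_j/4+C$. This completes the induction.

(b) The coordinate formulas bound $|\nabla^kR|$ in terms of $K$. By the geodesic equation and Grönwall's inequality, $|D\exp_p-I|\le1/2$ on a ball whose radius depends only on $K$. Hence $\exp_p$ is an embedding on that ball. ∎

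A uniform positive lower bound on the injectivity radius implies completeness, since every geodesic can be extended by a fixed length.

**Lemma C.2 (One scale).** *Let $A$ be continuous with $0\preceq A\preceq bI$. Then $W=W_{t,a,A}$ is smooth, has constant norm $a$, satisfies (3), and obeys*

$$|D^jW|\le C_j\,a\bigl(t^{-1/2}+\sqrt b/a\bigr)^j .$$

*If $A\succeq I/8$, then for every symmetric matrix $S$, vector $v$ and scalar $\lambda$,*

$$\|D^2W(S)+DW(v)+\lambda W\|\ge\|S\|_{\mathrm{HS}}/(8a), \tag{6}$$

*where $D^2W(S)=\sum_{k,l}S_{kl}\partial_k\partial_lW$.*

*Proof.* We have $D_vW=\zeta_vW$, where

$$\zeta_v=-\frac{\langle v,x-y\rangle}{2t}+\frac{\mathrm i}{a}\langle A(y)^{1/2}z,v\rangle,\qquad D_{v'}\zeta_v=-\frac{\langle v,v'\rangle}{2t}.$$

Integration against $|W|^2/a^2$ is expectation over independent $y\sim\mathcal N(x,tI)$ and $z\sim\mathcal N(0,I)$. Therefore

$$D_vW\cdot D_{v'}W=a^2\,\mathbb E\operatorname{Re}(\zeta_v\overline{\zeta_{v'}})=\frac{a^2}{4t}\langle v,v'\rangle+(P_tA)(v,v').$$

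For unit $v$, the real part of $\zeta_v$ is Gaussian, and the imaginary part is Gaussian conditionally on $y$. Thus $\|\zeta_v\|_{L^m}\le C_m(t^{-1/2}+\sqrt b/a)$. The product rule and Hölder's inequality give the derivative bounds. These bounds and Taylor's formula show that $W$ is smooth as a Hilbert-valued map.

For (6), fix $y$. The expression inside the norm is $W$ times a quadratic polynomial in $z$ with leading part $-a^{-2}\langle A^{1/2}SA^{1/2}z,z\rangle$. The second Hermite component of this polynomial has norm $\sqrt2\,a^{-2}\|A^{1/2}SA^{1/2}\|_{\mathrm{HS}}\ge\|S\|_{\mathrm{HS}}/(8a^2)$. Integration over $y$ proves (6). ∎

**Lemma C.3 (Metrics on $\mathbb R^d$).** *Let $G$ be a smooth metric on $\mathbb R^d$, equal to $I$ outside a compact set. Suppose that $I/2\preceq G\preceq2I$ and $|D^jG|\le K$ for $j\le12$, where $K\ge1$. Let $T=\tau/d$ with $0<\tau\le c/K$. Then there is a smooth map $w$ into a separable Hilbert space $\mathcal H_0$ such that*

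$$\|w\|=\sqrt T,\qquad dw\cdot dw=G,\qquad |D^jw|\le CT^{(1-j)/2}\quad(j\le6).$$

*Moreover, (6) holds for $w$ with $a=\sqrt T$.*

*Proof.* Put $t_k=2^{-k}T$ and take $\psi$ from (F1). Define

$$b_0=\int_0^\infty\psi(s)P_{sT}G\,ds,\qquad b_k=\int_0^\infty\psi(s)\bigl(P_{st_k}-P_{(2s+1)t_k}\bigr)G\,ds\quad(k\ge1).$$

Let $Q_t=\int\psi(s)P_{(1+s)t}\,ds$. Then $P_{t_0}b_0=Q_{t_0}G$, and $P_{t_k}b_k=Q_{t_k}G-Q_{t_{k-1}}G$ for $k\ge1$. Since $\int\psi=1$, we have $Q_tG\to G$ uniformly as $t\to0$. Hence

$$G=\sum_{k\ge0}P_{t_k}b_k. \tag{7}$$

Write $\beta_k=\sup|b_k|$ for $k\ge1$. Expand $P_\sigma G=e^{\sigma\Delta/2}G$ in $\sigma$ through degree $m-1$. The remainder is at most $\sigma^m\sup|\Delta^mG|$. By (F1), the polynomial terms contribute nothing to $b_k$, because $s$ and $2s+1$ agree at $s=-1$. Consequently

$$\beta_k\le C_mt_k^m\sup|\Delta^mG|\qquad\text{for every }m\ge1. \tag{8}$$

We have $|\Delta^mG|\le Kd^m$ for $m\le6$. It follows that $\beta_k\le CK\tau^62^{-6k}$ and $|b_0-G|\le CK\tau$.

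For $k\ge1$, set

$$A_k=b_k+\beta_kI,\qquad a_k^2=\beta_kt_k,$$

and omit the indices with $\beta_k=0$. Then $0\preceq A_k\preceq2\beta_kI$. For $k=0$, set

$$a_0^2=T-\sum_{k\ge1}a_k^2,\qquad A_0=b_0-\Bigl(\frac{a_0^2}{4T}+\frac54\sum_{k\ge1}\beta_k\Bigr)I.$$

If $c$ is small, then $T/2\le a_0^2\le T$ and $I/8\preceq A_0\preceq3I$. Define

$$w=\bigoplus_{k\ge0}W_{t_k,a_k,A_k}. \tag{9}$$

Its squared norm is $\sum_k a_k^2=T$. By (3), the summand with index $k\ge1$ induces $P_{t_k}b_k+\frac54\beta_kI$. The summand with index $0$ induces $P_Tb_0-\frac54\sum_{k\ge1}\beta_kI$. By (7), the total is $G$.

Lemma C.2 gives

$$|D^jw|^2\le C_jT^{1-j}\Bigl(1+\sum_{k\ge1}\beta_k2^{k(j-1)}\Bigr).$$

The series converges for every $j$ by (8), so $w$ is smooth. For $j\le6$ its sum is at most an absolute constant. Finally, (6) follows from the summand $k=0$. ∎

The next lemma supplies the partition of unity. Its first two derivatives must have the optimal size, and its induced metric must be much smoother than the map itself.

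**Lemma C.4 (Partition of unity).** *Under Assumption 2.1 with $r=1$, there are an absolute $\rho>0$ and a smooth map $\chi:\mathcal M\to L^2(\mathcal M)$ with the following properties. Each $\chi(x)$ is nonnegative, has norm $1$, and vanishes outside the ball of radius $\rho$ about $x$. In every normal chart, $0.9I\preceq g\preceq1.1I$ on $B_{10\rho}$, and on this ball:*

*(a) $|D\chi|\le C\sqrt d$, $|D^2\chi|\le Cd$, and $|D^j\chi|\le Cd^j$ for $j\le6$;*

*(b) the tensor $F=d\chi\cdot d\chi$ satisfies $|D^jF|\le Cd$ for $j\le12$.*

*In addition, for all $x,y\in\mathcal M$:*

*(c) $\|\chi(x)-\chi(y)\|\ge c\min\{1,\sqrt d\operatorname{dist}(x,y)\}$.*

*Proof.* **Construction.** In a normal chart, let $Y(x,V)=\exp_x(g(x)^{-1/2}V)$. By Lemma C.1 and the geodesic equation, the derivatives of $Y$ through order $15$ are bounded by $C$ on a ball of absolute radius about $(0,0)$. At $(0,0)$ we have $D_xY=D_VY=I$. Choose $\rho$ so that the stated bounds on $g$ hold, and so that both derivatives stay within $1/10$ of $I$ for $\|x\|\le10\rho$ and $\|V\|\le\rho$.

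On $B_\rho$, define

$$s(V)=(1-\|V\|^2/\rho^2)^{-1},\qquad \Psi=d\cdot s+\text{const},\qquad q=e^{-\Psi},$$

where the constant makes $q$ a probability density. Extended by zero, $\sqrt q$ is smooth. Direct differentiation gives $|D^j\Psi|\le C_jd\,s^{j+1}$ for $j\ge1$, and $D^2\Psi\succeq(2d/\rho^2)I$. Comparison with $B_{\rho/2}$, where $s\le4/3$, gives

$$\mathbb P_q(s\ge\lambda)\le2^de^{4d/3}e^{-d\lambda}\le e^{-(\lambda-3)}\qquad(\lambda\ge3).$$

Thus each moment of $s$ is bounded independently of $d$.

Let $\chi(x)$ be the square root of the density of $\exp_x(V)$, where $V\sim q$ in an orthonormal basis of $T_x\mathcal M$. The choice of basis is irrelevant because $q$ is radial.

**Differentiation.** In the chart, multiplication by $(\det g)^{1/4}$ identifies $L^2(\mathrm{vol})$ with $L^2(dy)$. Then $\chi(x)=J_x\sqrt q$, where the isometry $J_x$ is defined by

$$(J_x\phi)(Y(x,V))=\phi(V)\,(\det D_VY)^{-1/2}.$$

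Put $X_v=-(D_VY)^{-1}(D_xY)v$. For unit $v$, the derivatives of $X_v$ in $(x,V)$ through order $14$ are bounded by $C$. We regard $X_v$ as a vector field in $V$, and write $X\phi$ for the derivative of $\phi$ along $X$. Let $\partial_v$ denote differentiation in $x$. The chain rule and the formula for the derivative of a determinant give

$$\partial_v(J_x\phi)=J_x\bigl(\partial_v\phi+X_v\phi+\tfrac12(\operatorname{div}X_v)\phi\bigr). \tag{10}$$

Define $\delta(X)=X\Psi-\operatorname{div}X$. Integration by parts gives $\mathbb E_q[\delta(X)\phi]=\mathbb E_q[X\phi]$. By (10), $\partial_v\chi=-\frac12J_x(\delta(X_v)\sqrt q)$.

**Proof of (b).** These identities give

$$F(v,v')=\tfrac14\mathbb E_q[\delta(X_v)\delta(X_{v'})]=\tfrac14\mathbb E_q[X_v\delta(X_{v'})].$$

The last integrand equals

$$D^2\Psi(X_v,X_{v'})+D\Psi\bigl((D_VX_{v'})X_v\bigr)-\operatorname{tr}\bigl(D_V^2X_{v'}(X_v,\cdot)\bigr).$$

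Each term contains either one derivative of $\Psi$ or one trace. Hence, for unit $v,v'$, the integrand and its $x$-derivatives through order $12$ are bounded by $Cd\,s^3$. Since $q$ does not depend on $x$, this proves (b).

**Proof of (a).** The bound on $D\chi$ follows from $|F|\le Cd$. Take $X=X_v$ with $v$ a unit vector. Applying (10) again,

$$\partial_v^2\chi=J_x\Bigl[\Bigl(\tfrac14\delta(X)^2-\tfrac12X\delta(X)-\tfrac12\delta(\partial_vX)\Bigr)\sqrt q\Bigr].$$

The last two terms in the parentheses are bounded by $Cd\,s^3$. For the first, integration by parts and Cauchy–Schwarz give

$$\mathbb E_q\delta(X)^4=3\,\mathbb E_q\bigl[\delta(X)^2\,X\delta(X)\bigr]\le Cd\,\bigl(\mathbb E_q\delta(X)^4\bigr)^{1/2}.$$

Thus $\|\delta(X)^2\|_{L^2(q)}\le Cd$, and polarization gives $|D^2\chi|\le Cd$. For $j\le6$, iterating (10) writes each $j$-th derivative in unit directions as $J_x(\phi\sqrt q)$ with $|\phi|\le Cd^js^{2j}$. This proves the remaining bounds.

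**Proof of (c).** Let $\ell=\operatorname{dist}(x,y)$. If $\ell\ge2\rho$, then $\chi(x)\perp\chi(y)$. Otherwise use the normal chart at $x$, and write $y=\ell e$ with $\|e\|=1$.

Consider the random variables $\langle e,Y(0,V)\rangle$ and $\langle e,Y(y,V)\rangle$. Their means differ by some $\mu\in[0.9\ell,1.1\ell]$. By (F2), each has variance at most $\rho^2/d$. Let $m$ be the midpoint of their means. By Cauchy–Schwarz,

$$\mu=\int(\langle e,\cdot\rangle-m)\bigl(\chi(y)^2-\chi(x)^2\bigr)\le2\sqrt{\rho^2/d+\mu^2/4}\;\|\chi(y)-\chi(x)\|.$$

This proves (c). ∎

The last two lemmas are needed only for Theorem 2.4, and polynomial losses in $d$ are harmless there. Both use Assumption 2.1 with $r=1$.

For tensor fields, let $\|\cdot\|_{k,1/2}$ be the uniform $C^{k,1/2}$ norm. It is defined using Hilbert–Schmidt norms and parallel transport along geodesics of length at most $\rho$. We only use tensors of bounded rank. By Lemma C.1, this norm agrees, up to a factor $d^C$, with the supremum of the coordinate Hölder norms over normal charts. For $\mathbb R^N$-valued fields we use the Euclidean norm of $\mathbb R^N$, so no constant depends on $N$.

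**Lemma C.5 (Schauder estimate).** *Let $\mathsf L=1-\Delta$, where $\Delta=\operatorname{tr}\nabla^2$ acts on tensors of rank at most two. Then $\mathsf L:C^{2,1/2}\to C^{0,1/2}$ is invertible, and its inverse has norm at most $d^C$. Every bounded $C^2$ solution of $\mathsf L\phi=0$ vanishes.*

*Proof.* Pointwise, $\frac12\Delta\|\phi\|^2\ge\|\phi\|^2-\|\phi\|\,\|\mathsf L\phi\|$. By (F5), every bounded $C^2$ tensor satisfies $\|\phi\|_\infty\le\|\mathsf L\phi\|_\infty$. This proves the last assertion.

Next let $\phi\in C^{2,1/2}(\mathbb R^d)$ have compact support, and put $f=(1-\Delta_0)\phi$ with the flat Laplacian $\Delta_0$. Then $\phi=\int_0^\infty e^{-t}P_{2t}f\,dt$. Derivatives of $p_t$ have integral zero, so

$$|D^jP_tf|\le d^Ct^{1/4-j/2}\|f\|_{0,1/2}\qquad(j=1,2,3).$$

To compare $D^2\phi(x)$ and $D^2\phi(y)$, use $j=2$ for $t\le\|x-y\|^2$ and $j=3$ for larger $t$. This yields $\|\phi\|_{2,1/2}\le d^C\|f\|_{0,1/2}$.

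In a normal chart, the second-order coefficients of $\Delta-\Delta_0$ have $C^{0,1/2}$ norm at most $d^C\ell$ on $B_\ell$. The lower-order coefficients have norm at most $d^C$. Apply the flat estimate to $\phi$ times a cutoff supported in $B_\ell$. Choose $\ell$ to be a sufficiently negative power of $d$, so that the second-order error can be absorbed. Taking the supremum over all centers gives

$$\|\phi\|_{2,1/2}\le d^C\bigl(\|\mathsf L\phi\|_{0,1/2}+\|\phi\|_{1,1/2}\bigr).$$

Finite differences along coordinate lines give $\|\phi\|_{1,1/2}\le\eta\|\phi\|_{2,1/2}+(d/\eta)^C\|\phi\|_\infty$ for $0<\eta<1$. Taking $\eta$ polynomially small and using the maximum principle, we obtain $\|\phi\|_{2,1/2}\le d^C\|\mathsf L\phi\|_{0,1/2}$.

Surjectivity is classical when $\mathcal M$ is closed. Otherwise, solve the Dirichlet problem on an exhaustion by smooth compact domains. The maximum principle and the usual interior Schauder estimates give a limit in $C^{2,1/2}$, to which our estimate applies. ∎

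For a map $u$, define the linear map

$$\mathcal A_u(x):T_x\mathcal M\oplus\operatorname{Sym}^2T_x\mathcal M\ni(v,S)\mapsto du(v)+\nabla^2u(S).$$

**Lemma C.6 (Exact correction).** *For every $C_1$ there is a $C_2$, independent of $d$ and $N$, with the following property. Let $\hat u:\mathcal M\to\mathbb R^N$ be smooth, with $|\nabla^j\hat u|\le d^{C_1}$ for $1\le j\le5$ and $\mathcal A_{\hat u}^*\mathcal A_{\hat u}\succeq I/2$. Put $E=g-d\hat u\cdot d\hat u$. If $\|E\|_{2,1/2}\le d^{-C_2}$, then there is a smooth $\nu:\mathcal M\to\mathbb R^N$ such that $\hat u+\nu$ is isometric and $\|\nu\|_{2,1/2}\le d^{C_2}\|E\|_{2,1/2}$.*

*Proof.* In this proof $C$ may depend on $C_1$. For a one-form $\alpha$, write $(\mathcal D\alpha)_{ij}=\nabla_i\alpha_j+\nabla_j\alpha_i$. Put $\sigma=d\nu\cdot d\nu$. For smooth $\nu$, the identity $\Delta d\nu=d\Delta\nu+\operatorname{Ric}(d\nu)$ gives

$$\mathsf L\sigma=-\mathcal D(\Delta\nu\cdot d\nu)+\Theta(\nu),$$

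where, in an orthonormal frame,

$$\Theta(\nu)_{ij}=\sigma_{ij}+2\Delta\nu\cdot\nabla^2_{ij}\nu-2\sum_k\nabla^2_{ik}\nu\cdot\nabla^2_{jk}\nu-(\operatorname{Ric}\sigma+\sigma\operatorname{Ric})_{ij}.$$

For $\nu\in C^{2,1/2}$, define

$$\alpha(\nu)=-\mathsf L^{-1}(\Delta\nu\cdot d\nu),\qquad \beta(\nu)=\mathsf L^{-1}\bigl(\Theta(\nu)+(\mathcal D\mathsf L-\mathsf L\mathcal D)\alpha(\nu)\bigr).$$

The commutator is a first-order operator whose coefficients are contractions of $R$ and $\nabla R$. By Lemma C.5, $\alpha$ and $\beta$ are quadratic maps into $C^{2,1/2}$, arising from bilinear maps of norm at most $d^C$.

The pointwise right inverse $\mathcal E=\mathcal A_{\hat u}(\mathcal A_{\hat u}^*\mathcal A_{\hat u})^{-1}$ of $\mathcal A_{\hat u}^*$ has $C^3$ norm at most $d^C$. Consider the equation

$$\nu=\mathcal E\bigl(-\alpha(\nu),\ \tfrac12(\beta(\nu)-E)\bigr).$$

It has the form $\nu=\nu_0+\mathcal Q(\nu,\nu)$, with $\|\nu_0\|_{2,1/2}\le d^C\|E\|_{2,1/2}$ and $\|\mathcal Q\|\le d^C$. For large $C_2$, the right side is a contraction of the ball of radius $2\|\nu_0\|_{2,1/2}$. Let $\nu$ be its fixed point.

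The map $\nu$ is a pointwise affine function of $(\alpha,\beta)$ with smooth coefficients. Substituting it into the equations for $\mathsf L\alpha$ and $\mathsf L\beta$ gives a smooth second-order system for $(\alpha,\beta)$. The principal symbol of its linearization at a covector $\xi$ is $\|\xi\|^2(I+O(d^C\|\nu\|_{2,1/2}))$, which is invertible for large $C_2$. By (F6), $\alpha$, $\beta$ and $\nu$ are smooth.

Now $\sigma-\mathcal D\alpha-\beta$ is bounded and is annihilated by $\mathsf L$, so it vanishes. The fixed-point equation gives $\nu\cdot d\hat u=-\alpha$ and $2\nu\cdot\nabla^2\hat u=\beta-E$. Therefore

$$d(\hat u+\nu)\cdot d(\hat u+\nu)-d\hat u\cdot d\hat u=\mathcal D(\nu\cdot d\hat u)-2\nu\cdot\nabla^2\hat u+\sigma=E.$$

Thus $\hat u+\nu$ is isometric. ∎

### C.3 Proof of Theorem 2.3

Take $\rho$, $\chi$ and $F$ from Lemma C.4. Choose a maximal $\rho$-separated set $\{p_i\}$. Choose a Borel partition $\{\mathcal M_i\}$ of $\mathcal M$ such that $\mathcal M_i$ lies within distance $\rho$ of $p_i$. Put $\chi_i(x)=\mathbf 1_{\mathcal M_i}\chi(x)$. This vanishes when $\operatorname{dist}(x,p_i)>2\rho$.

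Let $T=\tau/d$ and $\tilde g=g-TF$. In the normal chart at $p_i$, set

$$G_i=\eta\tilde g+(1-\eta)I.$$

Here $\eta$ is a fixed smooth function of $\|x\|^2$ with values in $[0,1]$, equal to $1$ on $B_{5\rho}$ and supported in $B_{10\rho}$. By Lemmas C.1 and C.4(b), $|D^jG_i|\le K$ for $j\le12$, with one absolute $K$ for all $\tau\le1$.

Fix an absolute $\tau\le1/100$ so small that $I/2\preceq G_i\preceq2I$ and Lemma C.3 applies. Let $w_i$ be the map (9) for $G_i$. Define

$$u(x)=\bigoplus_i\chi_i(x)\otimes w_i(x)\ \in\ \bigoplus_iL^2(\mathcal M_i)\otimes\mathcal H_0=L^2(\mathcal M;\mathcal H_0). \tag{11}$$

Each summand extends smoothly by zero, and the sum is locally finite. Also $\|u\|^2=T\sum_i\|\chi_i\|^2=T$.

**Isometry.** Since $\|w_i\|$ is constant, $w_i\cdot dw_i=0$. The cross terms vanish, and

$$du\cdot du=\sum_i\bigl(T\,d\chi_i\cdot d\chi_i+\|\chi_i\|^2\tilde g\bigr)=TF+\tilde g=g.$$

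**Curvature.** The product rule and the orthogonality of the summands give

$$|\nabla^2u|\le\sqrt T\,|\nabla^2\chi|+2|d\chi|\sup_i|dw_i|+\sup_i|\nabla^2w_i|\le C\sqrt d.$$

The suprema run over the indices with $\operatorname{dist}(x,p_i)\le2\rho$. In particular, the number of overlapping charts does not appear.

**Reach.** At a point $z\in\mathcal M$, the value of $u(x)$ has norm $\sqrt T\chi(x)(z)$. Hence $\|u(x)-u(y)\|\ge\sqrt T\|\chi(x)-\chi(y)\|$, and Lemma C.4(c) gives (4). In particular, $u$ is an embedding.

Let $\ell=\operatorname{dist}(x,y)$. Taylor's formula along a minimizing geodesic gives

$$\operatorname{dist}\bigl(u(y)-u(x),du(T_x\mathcal M)\bigr)\le\min\{\tfrac12\Lambda(u)\ell^2,\ 2\sup\|u\|\}\le C\sqrt d\,\min\{\ell,d^{-1/2}\}^2. \tag{12}$$

Together with (4), this proves the reach bound. ∎

We record two more properties of (11) for the next proof:

$$|\nabla^ju|\le d^C\quad(j\le6),\qquad \mathcal A_u^*\mathcal A_u\succeq I. \tag{13}$$

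The first follows from the product rule. For the second, the value of $\nabla^2u(x)(S)$ at $z\in\mathcal M_i$ has the form $\chi(x)(z)D^2w_i(S)+Dw_i(v)+\lambda w_i$, with $v$ and $\lambda$ depending on $z$. Apply (6), integrate over $z$, and use $g\preceq1.1I$. This gives $\|\nabla^2u(S)\|\ge\|S\|_{\mathrm{HS}}/(9\sqrt T)\ge\|S\|_{\mathrm{HS}}$. Since $du$ is isometric and $\nabla^2u$ is normal, the claim follows.

### C.4 Proof of Theorem 2.4

Let $u$ be the map (11), let $\Pi$ be as in (F3), and put $\hat u=\Pi u$. The expected square of every local Sobolev norm of $\hat u$ is finite. Hence $\hat u$ is almost surely smooth, and its derivatives are the projections of those of $u$.

Fix $0<\varepsilon\le1$. We seek a smooth map $\hat u$ with

$$\bigl|\nabla^j\hat u(x)\cdot\nabla^l\hat u(y)-\nabla^ju(x)\cdot\nabla^lu(y)\bigr|\le\varepsilon\qquad(0\le j,l\le5), \tag{14}$$

for $x=y$ in part (a), and for all $x,y$ in part (b).

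**One ball.** Let $\mathcal B_i$ be the closed ball of radius $\rho$ about $p_i$. Let $\mathcal J_i$ consist of $0$ and all vectors $\nabla^ju(x)(v_1,\dots,v_j)$ with $x\in\mathcal B_i$, $j\le5$ and $\|v_k\|\le1$. Let $\mathcal S_i$ be the set of sums and differences of two elements of $\mathcal J_i$.

By (13), these vectors have norm at most $d^C$ and depend $d^C$-Lipschitz continuously on $O(d)$ bounded parameters. Hence $\log n(\mathcal S_i,\eta)\le Cd\log(2+d^C/\eta)$. Apply (F3) with $\lambda^2=10d$ to a countable dense set of parameters, and polarize. For $N\ge d^C/\varepsilon^2$, we find that (14) holds on $\mathcal B_i$ except with probability $2e^{-10d}$.

For this $N$, choose finite constants $K_{i,m}$ such that $\|\hat u\|_{C^m(\mathcal B_i)}\le K_{i,m}$ holds for all $m$ except with probability $e^{-10d}$. Call $i$ *bad* if these bounds or (14) fail on $\mathcal B_i$. This has probability at most $3e^{-10d}$.

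**All balls.** The restrictions of $\Pi$ to the summands of (11) are independent. Whether $i$ is bad depends only on the summands $k$ with $\operatorname{dist}(p_i,p_k)\le3\rho$. The event is therefore mutually independent of those with centers farther than $6\rho$ away. By Euclidean volume comparison in the chart at $p_i$, at most $25^d$ centers lie within distance $6\rho$.

By (F4), for every finite set of indices there is a realization in which none of them is bad. The bounds $K_{i,m}$, the Arzelà–Ascoli theorem and a diagonal argument give a smooth $\hat u$ satisfying (14) for all $x=y$.

If $\mathcal M$ is closed, each ball of radius $\rho/2$ has volume at least $d^{-Cd}$. There are thus at most $d^{Cd}\operatorname{vol}(\mathcal M)$ centers. Apply (F3) directly to the sums and differences of elements of $\bigcup_i\mathcal J_i$. This gives (14) for all $x,y$ when $N\ge d^C\varepsilon^{-2}\log(2+\operatorname{vol}\mathcal M)$.

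**Correction.** By (13) and (14), $|\nabla^j\hat u|\le d^C$ for $j\le5$, and $\mathcal A_{\hat u}^*\mathcal A_{\hat u}\succeq(1-d^C\varepsilon)I$. The error is $E=du\cdot du-d\hat u\cdot d\hat u$. Differentiating it up to three times and using (14) gives $\|E\|_{2,1/2}\le d^C\varepsilon$.

These exponents do not depend on $\varepsilon$ or $N$. We may therefore take $\varepsilon=d^{-C_3}$ with a large absolute $C_3$ and apply Lemma C.6. It gives a smooth isometric map $U=\hat u+\nu$ with $\|\nu\|_{2,1/2}\le d^C\varepsilon$. By (14),

$$\Lambda(U)\le\Lambda(u)+\sqrt\varepsilon+d^C\varepsilon\le C\sqrt d,\qquad\|U\|\le\sqrt T+\sqrt\varepsilon+d^C\varepsilon\le C/\sqrt d.$$

This proves (a).

For (b), let $\Lambda_*=C\sqrt d$ be the bound just obtained, and let $\ell=\operatorname{dist}(x,y)$. If $\ell\le1/\Lambda_*$, Taylor's formula gives $\|U(x)-U(y)\|\ge\ell/2$. Otherwise, (4) and (14) with $j=l=0$ give

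$$\|U(x)-U(y)\|\ge\|u(x)-u(y)\|-2\sqrt\varepsilon-2\|\nu\|_\infty\ge c/\sqrt d,$$

after enlarging $C_3$. Thus $U$ satisfies (4) and is an embedding. Estimate (12) applies to $U$ and gives the reach bound. ∎

### C.5 Proof of Theorem 2.5

**The torus.** Put $n=d-1$. Let $\Gamma\subset\mathbb R^n$ be the lattice from (F7), and let $m\ge c\sqrt n$ be the length of its shortest nonzero vector. The flat torus $(\mathbb T,g_{\mathbb T})=\mathbb R^n/(\frac2m\Gamma)$ has injectivity radius $1$. Its dual lattice is $\frac m2\Gamma$. Its first nonzero Laplace eigenvalue is therefore

$$\lambda_1=4\pi^2(m^2/2)^2\ge cn^2.$$

**The metric.** The $n$-torus embeds in $\mathbb R^{n+1}$ with trivial normal bundle. We can thus embed a collar $\mathbb T\times(-4,4)$, with coordinate $s$, in a relatively compact coordinate ball of $\mathcal M$.

Take a metric of bounded geometry on $\mathcal M$ from (F8). Modify it inside the collar to obtain a tensor $g_0$ that equals $ds^2+s^2g_{\mathbb T}$ for $|s|\le3$ and is Riemannian off $\{s=0\}$.

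Fix a smooth function $\varphi\ge1$, independent of $d$, with $\varphi=1$ near $0$ and $\varphi(t)=|t|$ for $|t|\ge2$. For $L\ge2$, put $t=Ls$ and define

$$g=dt^2+\varphi(t)^2g_{\mathbb T}\quad\text{on }\{|s|<3\},\qquad g=L^2g_0\quad\text{off }\{|s|\le1\}.$$

The two definitions agree on the overlap.

Off $\{|s|<2\}$, the metric $g_0$ has bounded curvature derivatives and a positive lower bound on its injectivity radius. For large $L$, the bounds of Assumption 2.1 therefore hold there with $r=1$.

Near a point $(z_0,t_0)$ with $|s|\le2$, use the coordinates $z'=\varphi(t_0)(z-z_0)$ and $t-t_0$. They form a chart on $B_{1/2}$, in which

$$g=dt^2+\bigl(\varphi(t)/\varphi(t_0)\bigr)^2\|dz'\|^2.$$

Lemma C.1(b) applies with an absolute $K$. Hence $g$ satisfies Assumption 2.1 with an absolute $r$.

**The bound.** The torus $\{t=0\}$ is totally geodesic, since $g$ is a product near it. If $du\cdot du\succeq g/2$, the restriction of $u$ to this torus satisfies $\|du\|_{\mathrm{HS}}^2\ge n/2$ and $\|\Delta_{\mathbb T}u\|\le n\Lambda(u)$. Parseval's identity, with normalized volume, gives

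$$\frac{\lambda_1n}2\le\lambda_1\int_{\mathbb T}\|du\|_{\mathrm{HS}}^2\le\int_{\mathbb T}\|\Delta_{\mathbb T}u\|^2\le n^2\Lambda(u)^2.$$

Thus $\Lambda(u)\ge c\sqrt d$. Rescaling $g$ by an absolute constant makes $r=1$ and changes only $c$. ∎

### C.6 Proof of Corollary 2.6

Part (a) is Taylor's formula along a geodesic, which gives $B=\Lambda(U)/2$.

For (b), put $a=U(p)+dU_p(v)$ and $b=U(\exp_pv)$. Since $\|a-U(p)\|=\|v\|_p$ is smaller than the reach, $a$ has a unique nearest point $U(\mathrm{Ret}_pv)$. Moreover,

$$\|U(\mathrm{Ret}_pv)-b\|\le2\|a-b\|\le\Lambda(U)\|v\|_p^2.$$

If the constant in the restriction on $\|v\|_p$ is small, this bound forces the minimum in (4), for the points $\mathrm{Ret}_pv$ and $\exp_pv$, to equal their distance. Then (4) gives the claim.

For (c), let $\gamma(t)=\mathrm{Ret}_p(tv)$ with $\|v\|_p=1$. The normal component of $(U\circ\gamma)''(0)$ is $\nabla^2U(v,v)$. Inequality (1) gives $\|(U\circ\gamma)''(0)\|\le2B$. Hence $B\ge\Lambda(U)/2$, and Theorem 2.5 applies. ∎

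## D Limitations and Future Work

The curvature and reach bounds are sharp, but the exponent in $N\le d^C$ is not optimized. We do not know whether curvature $O(\sqrt d/r)$ is attainable with $N=O(d^2)$, or with only one derivative of the curvature bounded. The lower bound concerns general metrics, and conformal multiples of the flat metric on a Euclidean domain may allow smaller curvature.

The Hilbert-space embedding is explicit, while the passage to $\mathbb R^N$ uses a probabilistic selection and a contraction. We make no claim about running time and report no experiments. Finally, the results concern the complete metric $g'$. They do not address the conversion of approximate stationarity under $g'$ back to an incomplete metric $g$.
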